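\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\fs}{f^*_\rho}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Optimality of Kernel Classifiers\\ in Sobolev Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai, Li, Huang and Lin showed that classifiers built from spectral algorithms are minimax optimal over the interpolation spaces of a Sobolev RKHS. Their upper bound rests on operator concentration and on the theory of misspecified kernel regression. We give short, self-contained proofs of their upper and lower bounds, for every filter function and the whole range of smoothness. For the upper bound, one scalar exponential moment, averaged over a Gaussian, controls both the label noise and the passage from the sample to the population. For the lower bound, a comparison with purely random labels takes the place of packing sets and Fano's inequality. The conclusions are slightly stronger than the original ones, and the upper bound for a fixed distribution needs no condition on the embedding index.
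\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent draws from a distribution $\rho$ on $\cX\times\{-1,1\}$. A real function $f$ predicts the label $\sign f(x)$ and has risk $\mathcal L(f)=\bP(\sign f(X)\ne Y)$. The risk is smallest for the Bayes function $\fs(x)=\bE[Y\mid X=x]$, and the quantity of interest is the excess risk
\[
\cE(f)=\mathcal L(f)-\mathcal L(\fs).
\]
Suppose that $\fs$ has smoothness $s$ relative to a reproducing kernel Hilbert space (RKHS) $\cH$ whose eigenvalues decay like $j^{-\beta}$. The main result of Lai, Li, Huang and Lin \cite{lai} has two halves. Spectral algorithms, such as gradient flow and ridge regression, reach an excess risk of order
\[
\varepsilon_n:=n^{-\frac{s\beta}{2(s\beta+1)}},
\]
and no method does better when $\cH$ is a Sobolev space.

They prove the upper bound by controlling the full $L^2$ error of the estimator, which is more than classification requires. A wrong sign at a point costs at most $1$, however large the error there, so it is enough to control the error capped at $1$. We show that this can be done by a scalar argument.

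\subsection{Our contribution}

We reprove both halves of the result, using three ingredients.
\begin{itemize}
\item[$i)$] \emph{One inequality for the noise and the design.} Let $\xi_i=Y_i-\fs(X_i)$, let $\mu$ be the law of $X$, and let $\lambda\asymp n^{-\beta/(s\beta+1)}$. With high probability, every $g\in\cH$ satisfies
\[
\int\bigl(1-e^{-g^2/4}\bigr)d\mu+\frac1n\sum_{i=1}^n\xi_ig(X_i)\le\frac1n\sum_{i=1}^n g(X_i)^2+\lambda\|g\|_\cH^2+C\varepsilon_n^2 .
\]
This is Lemma~\ref{lem:key}, and it follows from the inequalities of Hoeffding, Markov and Jensen. It replaces the operator Bernstein inequality, the Hilbert space Bernstein inequality, the Neumann series, and the sup-norm estimates that these need.

\item[$ii)$] \emph{A direct bound on the bias.} In \cite{lai} the main bias estimate is quoted from \cite{zhang}, where it is proved by cases in $s$ using inequalities for fractional powers of operators. Here it is immediate for $s\le1$, and for all $s>1$ it follows from one scalar inequality and one variance computation (Lemma~\ref{lem:power}).

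\item[$iii)$] \emph{A lower bound without a packing.} When the labels are fair coins, no classifier can correlate with an independent pattern of random signs. The Cauchy--Schwarz inequality transfers this fact to labels that depend weakly on the pattern.
\end{itemize}
No lemma of \cite{lai} and no risk bound for kernel regression is used.

\subsection{Related works}

The integral operator analysis of spectral algorithms was developed in \cite{bauer,caponnetto}, and it was combined with an $L^\infty$ embedding condition in \cite{fischer,zhang}. This is the route of \cite{lai}, and recent work on small $s$ still relies on the embedding condition \cite{wang}. We know of no other earlier route that covers all filters and all $s$. We keep its algebraic splitting of the error into a noise term and a bias term. Celisse and Wahl \cite{celisse} first work in the empirical norm, as we do, and then change norms by operator concentration.

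Short proofs are known for particular estimators. Mourtada and Rosasco \cite{mourtada} analyze well-specified ridge regression by exchangeability. Jun, Cutkosky and Orabona \cite{jun} use online learning to treat a randomized, clipped version of ridge regression for $s\le1$. They need no embedding condition, and their complexity term is the log-determinant that appears below. Both papers bound the expected risk and use identities specific to ridge regression. The benefit of clipping is also well known in analyses based on covering or entropy numbers \cite{gyorfi,shs}. In particular, \cite[Chapter 11]{gyorfi} compares the population and empirical norms of truncated functions.

The method behind Lemma~\ref{lem:key} is the PAC-Bayesian change of measure \cite{catoni}. Its use with Gaussian perturbations to bound random quadratic forms from below comes from Audibert and Catoni \cite{audibertcatoni} and Oliveira \cite{oliveira}. Gaussian averaging is also a standard way to control the noise \cite{abbasi}, and Flynn \cite{flynn} gives a PAC-Bayesian analysis of kernel regression with fixed design. What we add is a choice of exponent that performs both tasks at once, with no condition on the eigenfunctions. Lemma~\ref{lem:power} is a weighted form of the classical proof that Lipschitz functions of operators are Lipschitz in the Hilbert--Schmidt norm \cite{kittaneh}.

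For the lower bound we use signed bumps on a grid, as in \cite{audiberttsybakov,lai}. The idea of replacing a packing by a small-ball probability appears in \cite{duchi}, and our change of measure is an instance of its $\chi^2$ version \cite{chen}.

\section{Preliminaries}

Let $\cX\subset\mathbb R^d$ be compact, let $\mu$ be the marginal of $\rho$ on $\cX$, and write $L^p=L^p(\cX,\mu)$. We set $\sign0=1$. Conditioning on $X$ gives the identity in
\begin{equation}\label{eq:excess}
\cE(f)=\frac12\int\bigl(|\fs|-\fs\sign f\bigr)d\mu\le\bigl\|\min(|f-\fs|,1)\bigr\|_{L^2}.
\end{equation}
The inequality holds because $|\fs|\le\min(|f-\fs|,1)$ wherever the two signs differ.

\subsection{Interpolation Space of RKHS}

Let $\cH$ be a separable RKHS on $\cX$ with a continuous kernel satisfying $K(x,x)\le\kappa^2$. Then $\sup|g|\le\kappa\|g\|_\cH$ for $g\in\cH$. Put $K_x=K(x,\cdot)$ and $T=\bE[K_X\otimes K_X]$, so that $\langle g,Tg\rangle_\cH=\|g\|_{L^2}^2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T$, with eigenfunctions $e_j\in\cH$ orthonormal in $L^2$. The functions $\sqrt{\lambda_j}\,e_j$ are then orthonormal in $\cH$.

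For $s\ge0$, the interpolation space $[\cH]^s$ consists of the functions $f=\sum_jf_je_j\in L^2$ with
\[
\|f\|_{[\cH]^s}^2:=\sum_j\lambda_j^{-s}f_j^2<\infty .
\]
Every $f\in\cH$ satisfies $\|f\|_{[\cH]^1}\le\|f\|_\cH$. For $\theta>0$ define the truncation $S_\theta f=\sum_{\lambda_j\ge\theta}f_je_j\in\cH$. It is an orthogonal projection both in $L^2$ and in $\cH$. Comparing the sums term by term gives, for $0\le a\le b$,
\begin{equation}\label{eq:trunc}
\|f-S_\theta f\|_{L^2}\le\theta^{a/2}\|f-S_\theta f\|_{[\cH]^a}\le\theta^{a/2}\|f\|_{[\cH]^a},
\qquad
\|S_\theta f\|_{[\cH]^b}\le\theta^{(a-b)/2}\|f\|_{[\cH]^a}.
\end{equation}

\subsection{Fractional Sobolev Space and Sobolev RKHS}\label{sec:sobolev}

By the \emph{Sobolev setting} we mean the following. The set $\cX$ is the closure of a bounded smooth domain, $\mu$ has a density bounded above and away from zero, and $\cH=H^r(\cX)$ with $r>d/2$, up to an equivalent norm. Here $H^r=(L^2,H^l)_{r/l,2}$ is the real interpolation space, with $l=\lfloor r\rfloor+1$. We use the basic inequality of the real method \cite[Chapter 3]{bergh},
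\begin{equation}\label{eq:interp}
\|f\|_{H^r}\le C\|f\|_{L^2}^{1-r/l}\|f\|_{H^l}^{r/l},\qquad f\in H^l .
\end{equation}
In this setting we put $\beta=2r/d$, so that $\varepsilon_n=n^{-rs/(2rs+d)}$.

\subsection{Kernel Classifiers: Spectral Algorithms}

\begin{definition}[Filter function]
A family $\varphi_\nu:[0,\kappa^2]\to[0,\infty)$, indexed by $\nu>0$, is a filter with qualification $\tau\ge1$ if there are constants $E,F_\tau$ such that, with $\psi_\nu(z)=1-z\varphi_\nu(z)$ and for all $z$ and $\nu$,
\[
z^a\varphi_\nu(z)\le E\nu^{1-a}\quad(0\le a\le1),\qquad
z^a|\psi_\nu(z)|\le F_\tau\nu^{-a}\quad(0\le a\le\tau).
\]
\end{definition}

\begin{definition}[Spectral algorithm]
The estimator associated with a filter is
\[
\hat f_\nu=\varphi_\nu(T_X)g_Z,\qquad\text{where}\quad T_X=\frac1n\sum_{i=1}^nK_{X_i}\otimes K_{X_i},\quad g_Z=\frac1n\sum_{i=1}^nY_iK_{X_i}.
\]
\end{definition}

Gradient flow, for example, has $\varphi_\nu(z)=(1-e^{-\nu z})/z$ and arbitrary qualification.

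\paragraph{Notations.}
We write $\|g\|_n^2=\frac1n\sum_ig(X_i)^2$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Positive constants $c,C$ may depend on $\cX,\mu,\cH$, the filter, the parameters in the assumptions, and the constants in the choice of $\nu$. They never depend on $n$, on $\delta$, or on the particular $\fs$.

The only exponential inequality that we quote is Hoeffding's \cite{hoeffding}. A centered variable $\xi$ with values in an interval of length $2$ satisfies $\bE e^{u\xi}\le e^{u^2/2}$ for all real $u$. Consequently, independent fair signs $\omega_k$ satisfy $\bP(\sum_k\omega_k\gamma_k>u)\le\exp(-u^2/(2\sum_k\gamma_k^2))$ for fixed reals $\gamma_k$ and $u>0$.

\section{Main Results}

\subsection{Assumptions}

\begin{assumption}[Source condition]\label{ass:source}
$\fs\in[\cH]^s$ and $\|\fs\|_{[\cH]^s}\le B$, for some $s>0$ and $B>0$.
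\end{assumption}

\begin{assumption}[Eigenvalue decay]\label{ass:edr}
$\lambda_j\le Cj^{-\beta}$ for all $j$, for some $\beta>1$.
\end{assumption}

Let $\cP$ be the set of distributions with marginal $\mu$ that satisfy Assumption~\ref{ass:source}. The third assumption of \cite{lai} introduces the embedding index
\[
\alpha_0=\inf\bigl\{\alpha\in[1/\beta,1]:[\cH]^\alpha\text{ embeds continuously in }L^\infty\bigr\}.
\]
The set contains $1$, and $[\cH]^\alpha$ embeds in $L^\infty$ for every $\alpha>\alpha_0$. We need $\alpha_0$ only to make the required sample size uniform over $\cP$.

\subsection{Minimax optimality of kernel classifiers}

\begin{theorem}[Lower Bound]\label{thm:lower}
In the Sobolev setting, let $s,B>0$. There is $c>0$ such that, for every $n\ge1$ and every learning method $\hat f$, some $\rho\in\cP$ satisfies
\[
\bP\bigl(\cE(\hat f)\ge c\,\varepsilon_n\bigr)\ge1-\exp\bigl(-c\,n^{1/(s\beta+1)}\bigr).
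\]
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumptions~\ref{ass:source} and~\ref{ass:edr} hold with $0<s\le2\tau$, and let $\nu\asymp n^{\beta/(s\beta+1)}$. There is a constant $C$ such that, for every $\delta\in(0,1)$ and all $n\ge n_0(\delta,\rho)$,
\[
\bP\bigl(\cE(\hat f_\nu)\le C\varepsilon_n\bigr)\ge1-\delta .
\]
If $\alpha_0<s+1/\beta$, then $n_0$ can be chosen independently of $\rho\in\cP$.
\end{theorem}

The two theorems of \cite{lai} assert the bounds $c\,\delta\,\varepsilon_n$ and $C\ln(4/\delta)\,\varepsilon_n$, with probability $1-\delta$ for large $n$. Both follow, since $\delta<1<\ln(4/\delta)$. The upper bound in \cite{lai} is stated for any $\alpha_0$, while its proof requires $n\gtrsim\nu^\alpha$ for some $\alpha>\alpha_0$, and hence $\alpha_0<s+1/\beta$. Theorem~\ref{thm:upper} gives the statement for any $\alpha_0$, and gives it uniformly in that range.

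In the Sobolev setting it is classical that $\lambda_j\asymp j^{-2r/d}$ and $\alpha_0=1/\beta$ (see \cite{edmunds,fischer}). Theorem~\ref{thm:upper} then holds uniformly over $\cP$ for all $0<s\le2\tau$, and it matches Theorem~\ref{thm:lower}. Both theorems are proved in full in the Appendix.

\section{Discussion}

Capping the error is what shortens the proof. The uncapped $L^2$ norm is sensitive to rare points at which functions in $\cH$ are very large. The usual analysis excludes such points by an embedding condition and then applies operator concentration. In Lemma~\ref{lem:key} each such point has a bounded cost, and their total mass is $O(\varepsilon_n^2)$.

We therefore do not recover the $L^2$ bound for the unclipped estimator, which is an intermediate step in \cite{lai}. We do bound the right side of \eqref{eq:excess}, so Theorem~\ref{thm:upper} also holds for the $L^2$ error of $\hat f_\nu$ clipped to $[-1,1]$. When $\alpha_0\ge s+1/\beta$, Markov's inequality applied to \eqref{eq:final} below still gives the bound $C\delta^{-1/2}\varepsilon_n$ with $n_0$ uniform over $\cP$.

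\appendix
\section{Appendix}

Sections~\ref{sec:bounds} and~\ref{sec:upper} prove Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\subsection{Some bounds}\label{sec:bounds}

Put $\lambda=1/\nu$, so that $\lambda^{s/2}\asymp\varepsilon_n$ and $n\lambda^s\asymp\lambda^{-1/\beta}\to\infty$. We take $n$ large enough that $\lambda\le1$. Let $T_\nu=T+\lambda$ and $T_{X\nu}=T_X+\lambda$, and define
\[
\|g\|_*^2:=\|g\|_n^2+\lambda\|g\|_\cH^2=\|T_{X\nu}^{1/2}g\|_\cH^2,
\qquad
D:=\sum_j\ln(1+\lambda_j/\lambda).
\]
By $u/(1+u)\le\ln(1+u)$, Assumption~\ref{ass:edr} and a rescaling of the integral,
\begin{equation}\label{eq:D}
\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\le D\le\int_0^\infty\ln\Bigl(1+\frac{C}{\lambda z^\beta}\Bigr)dz\le C\lambda^{-1/\beta}\le Cn\lambda^s .
\end{equation}
Fix an orthonormal basis $(v_j)$ of $\cH$ with $Tv_j=\sigma_jv_j$. Then $\int v_j^2\,d\mu=\sigma_j$, and the nonzero $\sigma_j$ are the eigenvalues $\lambda_1,\lambda_2,\dots$ in some order.

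\subsubsection{Approximation error}

We compare the estimator with $h:=S_\lambda\fs$.

\begin{lemma}\label{lem:approx}
We have $\|\fs-h\|_{L^2}^2\le B^2\lambda^s$, and $\bP(\|\fs-h\|_n^2>2B^2\lambda^s)\to0$ as $n\to\infty$. The convergence is uniform over $\cP$ if $\alpha_0<s+1/\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, $\bE\|\fs-h\|_n^2=\|\fs-h\|_{L^2}^2\le\lambda^s\|\fs-h\|_{[\cH]^s}^2$. The last factor is at most $B^2$, and it tends to $0$ because it is the tail of a convergent series. Markov's inequality gives the convergence.

For uniformity, choose $\alpha$ with $\max(\alpha_0,s)<\alpha<s+1/\beta$. By \eqref{eq:trunc}, $\|h\|_{L^\infty}^2\le C\|h\|_{[\cH]^\alpha}^2\le C\lambda^{s-\alpha}$. Since $|\fs|\le1$, the variance of $\|\fs-h\|_n^2$ is at most $\frac1n\|\fs-h\|_{L^\infty}^2\|\fs-h\|_{L^2}^2\le C\lambda^{2s-\alpha}/n$. Chebyshev's inequality bounds the probability by $C\lambda^{-\alpha}/n\asymp\lambda^{s+1/\beta-\alpha}\to0$.
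\end{proof}

\subsubsection{Estimation error}

Recall that $\xi_i=Y_i-\fs(X_i)$. The next lemma is the main step.

\begin{lemma}\label{lem:key}
Let $t>0$. With probability at least $1-e^{-t}$, every $g\in\cH$ satisfies
\begin{equation}\label{eq:key}
\int\bigl(1-e^{-g^2/4}\bigr)d\mu+\frac1n\sum_{i=1}^n\xi_ig(X_i)\le\|g\|_*^2+\frac{4D+t}{n}.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $g$ in $V=\operatorname{span}(v_1,\dots,v_J)$ for each finite $J$. Indeed, the corresponding events decrease with $J$, and both sides of \eqref{eq:key} are continuous on $\cH$.

\emph{Step 1: Gaussian perturbation.} In the coordinates $v_1,\dots,v_J$, define the following laws on $V$:
\[
\Pi=N\Bigl(0,\frac{1}{n\lambda}I\Bigr),\qquad Q_g=N\Bigl(g,\operatorname{diag}\frac1{n(\sigma_j+\lambda)}\Bigr).
\]
For $w\sim Q_g$, the value $w(x)$ is Gaussian with mean $g(x)$ and variance $\ell(x)=\frac1n\sum_{j\le J}v_j(x)^2/(\sigma_j+\lambda)$, which does not depend on $g$. By \eqref{eq:D}, $n\int\ell\,d\mu\le D$. The Kullback--Leibler divergence between the two Gaussians is
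\begin{equation}\label{eq:KL}
\KL(Q_g\|\Pi)=\frac{n\lambda}2\|g\|_\cH^2+\frac12\sum_{j\le J}\Bigl[\ln\Bigl(1+\frac{\sigma_j}\lambda\Bigr)-\frac{\sigma_j}{\sigma_j+\lambda}\Bigr]\le n\lambda\|g\|_\cH^2+D .
\end{equation}

\emph{Step 2: the exponent.} Write $\xi=y-\fs(x)$, and for $w\in V$ set
\[
U_w(x,y)=\begin{cases}\xi\,w(x)-w(x)^2+\ell(x)&\text{if }\ell(x)\le1,\\ 1&\text{if }\ell(x)>1.\end{cases}
\]
We claim that
\begin{equation}\label{eq:two}
\bE_{w\sim Q_g}U_w(x,y)\ge\xi g(x)-g(x)^2,
\qquad
\bE_{w\sim Q_g}\bE\bigl[e^{U_w(X,Y)}\mid X=x\bigr]\le e^{-g(x)^2/4}+3\ell(x).
\end{equation}
We omit the argument $x$. If $\ell>1$, both claims hold because $\xi g-g^2\le\xi^2/4\le1$ and $e\le3\ell$. If $\ell\le1$, the first is an equality. For the second, Hoeffding's inequality gives $\bE[e^{U_w}\mid X=x]\le e^{\ell-w^2/2}$, and a one-dimensional Gaussian integral gives
\[
\bE_{w\sim Q_g}e^{\ell-w^2/2}=\frac{e^\ell}{\sqrt{1+\ell}}\exp\Bigl(-\frac{g^2}{2(1+\ell)}\Bigr)\le(1+2\ell)\,e^{-g^2/4}\le e^{-g^2/4}+2\ell .
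\]

\emph{Step 3: change of measure.} Let $M_w=\int e^{U_w}d\rho$ and $\Psi(w)=\sum_iU_w(X_i,Y_i)+n(1-M_w)$. For each fixed $w$, independence gives $\bE e^{\Psi(w)}=(M_we^{1-M_w})^n\le1$. By Fubini's theorem and Markov's inequality, $\int e^\Psi d\Pi\le e^t$ with probability at least $1-e^{-t}$. On this event Jensen's inequality gives, for all $g\in V$ at once,
\[
\int\Psi\,dQ_g-\KL(Q_g\|\Pi)=\int\ln\Bigl(e^\Psi\frac{d\Pi}{dQ_g}\Bigr)dQ_g\le\ln\int e^\Psi d\Pi\le t .
\]
On the other hand, \eqref{eq:two} and $n\int\ell\,d\mu\le D$ give
\[
\int\Psi\,dQ_g\ge\sum_i\xi_ig(X_i)-n\|g\|_n^2+n\int\bigl(1-e^{-g^2/4}\bigr)d\mu-3D .
\]
Combine the last two displays with \eqref{eq:KL} and divide by $n$.
\end{proof}

The last lemma is needed only when $s>1$.

\begin{lemma}\label{lem:power}
For $p>0$ we have $\bE\|T_{X\nu}^{-p}T_\nu^p-I\|_2^2\le C\lambda^{-\max(2p,1)}D/n$, where $C$ depends only on $p$ and $\kappa$.
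\end{lemma}

\begin{proof}
Let $a,b\in[\lambda,\kappa^2+1]$ and $M=\max(a,b)$. Since $1-z^p\le\max(p,1)(1-z)$ on $[0,1]$, we have $|b^p-a^p|\le CM^{p-1}|b-a|$. Therefore
\[
\bigl|(b/a)^p-1\bigr|\le C\lambda^{-p}M^{p-1/2}\,\frac{|b-a|}{\sqrt b}\le C\lambda^{-\max(p,1/2)}\,\frac{|b-a|}{\sqrt b}.
\]
Let $(\hat v_i)$ be an orthonormal eigenbasis of $T_{X\nu}$ with eigenvalues $a_i$, and put $b_j=\sigma_j+\lambda$. Then
\begin{align*}
\bigl\langle\hat v_i,(T_{X\nu}^{-p}T_\nu^p-I)v_j\bigr\rangle_\cH&=\bigl((b_j/a_i)^p-1\bigr)\langle\hat v_i,v_j\rangle_\cH,\\
\bigl\langle\hat v_i,(T-T_X)T_\nu^{-1/2}v_j\bigr\rangle_\cH&=\frac{b_j-a_i}{\sqrt{b_j}}\,\langle\hat v_i,v_j\rangle_\cH .
\end{align*}
Summing squares over $i,j$ gives $\|T_{X\nu}^{-p}T_\nu^p-I\|_2^2\le C\lambda^{-\max(2p,1)}\|(T-T_X)T_\nu^{-1/2}\|_2^2$. Finally, $T_XT_\nu^{-1/2}$ is an average of $n$ i.i.d.\ rank-one operators with mean $TT_\nu^{-1/2}$, so
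\[
\bE\|(T-T_X)T_\nu^{-1/2}\|_2^2\le\frac1n\,\bE\bigl[\|K_X\|_\cH^2\|T_\nu^{-1/2}K_X\|_\cH^2\bigr]\le\frac{\kappa^2}n\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\le\frac{\kappa^2D}n .\qedhere
\]
\end{proof}

\subsection{Upper bound on excess risk}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p=\max(s-1,0)/2$, so that $s/2\le p+1/2\le\tau$. We work on the event where \eqref{eq:key} holds with $t=n\lambda^s$ and where $\|T_{X\nu}^{-p}T_\nu^p\|\le2$. The second condition is trivial for $s\le1$. For $s>1$ it fails with probability at most $C\lambda^{\min(1,s-1)}$, by Lemma~\ref{lem:power}, \eqref{eq:D} and Markov's inequality. So the probability of the event tends to $1$, uniformly over $\cP$.

Put $R=\lambda^{s/2}+\|\fs-h\|_n$. By \eqref{eq:D}, the term $(4D+t)/n$ in \eqref{eq:key} is at most $CR^2$. With $\zeta=g_Z-T_Xh$, the definition of $\hat f_\nu$ gives
\[
\hat f_\nu-h=\varphi_\nu(T_X)\zeta-\psi_\nu(T_X)h .
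\]
Since $z+\lambda\le2\max(z,\lambda)$, the filter satisfies
\begin{equation}\label{eq:filter}
(z+\lambda)\varphi_\nu(z)\le2E,\qquad(z+\lambda)^{p+1/2}|\psi_\nu(z)|\le F_\tau(2\lambda)^{p+1/2}.
\end{equation}

\emph{Step 1: noise.} The integral in \eqref{eq:key} is nonnegative. Hence every $g\in\cH$ with $\|g\|_*=R$ satisfies
\[
\langle\zeta,g\rangle_\cH=\frac1n\sum_i\xi_ig(X_i)+\frac1n\sum_i(\fs-h)(X_i)\,g(X_i)\le CR^2+\|\fs-h\|_n\|g\|_n\le CR^2 .
\]
The supremum of the left side over these $g$ is $R\,\|T_{X\nu}^{-1/2}\zeta\|_\cH$. By \eqref{eq:filter},
\[
\|\varphi_\nu(T_X)\zeta\|_*\le2E\,\|T_{X\nu}^{-1/2}\zeta\|_\cH\le CR .
\]

\emph{Step 2: bias.} By \eqref{eq:trunc}, $\|T_\nu^{-p}h\|_\cH\le\|h\|_{[\cH]^{2p+1}}\le B\lambda^{s/2-p-1/2}$. Using \eqref{eq:filter} again,
\[
\|\psi_\nu(T_X)h\|_*\le\|T_{X\nu}^{p+1/2}\psi_\nu(T_X)\|\,\|T_{X\nu}^{-p}T_\nu^p\|\,\|T_\nu^{-p}h\|_\cH\le C\lambda^{s/2}\le CR .
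\]

\emph{Step 3: from the sample to the population.} Steps 1 and 2 give $\|\hat f_\nu-h\|_*\le CR$. Apply \eqref{eq:key} to $g=\pm(\hat f_\nu-h)$, with the sign chosen so that $\sum_i\xi_ig(X_i)\ge0$. Since $\min(u,1)\le5(1-e^{-u/4})$ for $u\ge0$, we obtain $\|\min(|g|,1)\|_{L^2}\le CR$. By \eqref{eq:excess} and the first part of Lemma~\ref{lem:approx},
\begin{equation}\label{eq:final}
\cE(\hat f_\nu)\le\bigl\|\min(|\hat f_\nu-\fs|,1)\bigr\|_{L^2}\le CR+\|\fs-h\|_{L^2}\le C\bigl(\lambda^{s/2}+\|\fs-h\|_n\bigr).
\end{equation}
As $\lambda^{s/2}\asymp\varepsilon_n$, both assertions of the theorem now follow from Lemma~\ref{lem:approx}.
\end{proof}

\subsection{Minimax lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=\lceil n^{1/(2rs+d)}\rceil$ and $m=q^d$. Then
\[
q^{-rs}\ge2^{-rs}\varepsilon_n,\qquad nq^{-2rs}\le m,\qquad m\ge n^{1/(s\beta+1)}.
\]

\emph{Step 1: the distributions.} Fix a cube inside $\cX$ and a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$. Cut the cube into $m$ equal subcubes, and let $\phi_k$ be the rescaled copy of $\phi$ on the $k$th one. For $\omega\in\{-1,1\}^m$ put $u_\omega=\sum_k\omega_k\phi_k$. The supports are disjoint, so $|u_\omega|\le1$ and all derivatives of $u_\omega$ of order at most $l$ are bounded by $Cq^l$. By \eqref{eq:interp} and the bounds on the density of $\mu$, there are constants $c_0,C_0>0$ with
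\[
\|u_\omega\|_\cH\le C_0q^r,\qquad\|u_\omega\|_{L^1}\ge4c_0,\qquad\|\phi_k\|_{L^1}\le C_0/m .
\]
If $s\le1$, put $\tilde u_\omega=u_\omega$. If $s>1$, put $\tilde u_\omega=S_\theta u_\omega$ with $\theta=(c_0/(C_0q^r))^2$. In both cases, for a constant $C_1$,
\[
\|\tilde u_\omega\|_{L^2}\le1,\qquad\|\tilde u_\omega-u_\omega\|_{L^2}\le c_0,\qquad\max\bigl(\|\tilde u_\omega\|_{[\cH]^s},\,\sup|\tilde u_\omega|\bigr)\le C_1q^{rs}.
\]
For $s\le1$ this follows from H\"older's inequality $\|u\|_{[\cH]^s}\le\|u\|_{L^2}^{1-s}\|u\|_\cH^s$. For $s>1$ it follows from \eqref{eq:trunc} and from $\sup|S_\theta u_\omega|\le\kappa\|u_\omega\|_\cH$.

Set $c_1=c_0^2/(2C_0^2)$, $c_2=\min(1/C_1,\,B/C_1,\,\sqrt{c_1/2})$ and $a=c_2q^{-rs}$. Let $\rho_\omega$ have marginal $\mu$ and $\bP(Y=y\mid X=x)=(1+ay\,\tilde u_\omega(x))/2$. Its Bayes function is $a\tilde u_\omega$, and $\rho_\omega\in\cP$. Define
\[
\gamma_k=\int\phi_k\sign\hat f\,d\mu,\qquad W=\sum_k\omega_k\gamma_k=\int u_\omega\sign\hat f\,d\mu .
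\]
By \eqref{eq:excess}, the excess risk under $\rho_\omega$ satisfies
\begin{equation}\label{eq:low}
\cE(\hat f)\ge\frac a2\Bigl(\|u_\omega\|_{L^1}-W-2\|\tilde u_\omega-u_\omega\|_{L^1}\Bigr)\ge\frac a2\,(2c_0-W).
\end{equation}

\emph{Step 2: random labels.} Under $\bP_0$, let $\omega$ be uniform, let the $X_i$ have law $\mu$, and let the $Y_i$ be fair signs, all independent. Then $(\gamma_k)$ is independent of $\omega$, and $|\gamma_k|\le C_0/m$. Hoeffding's inequality, applied conditionally on $(\gamma_k)$, gives $\bP_0(W>c_0)\le e^{-c_1m}$.

\emph{Step 3: change of measure.} Under $\bP_1$, let $\omega$ be uniform and let the sample be drawn from $\rho_\omega$. The density of $\bP_1$ with respect to $\bP_0$ is $\Lambda=\prod_i(1+aY_i\tilde u_\omega(X_i))$, and
\[
\bE_0[\Lambda^2\mid\omega]=\bigl(1+a^2\|\tilde u_\omega\|_{L^2}^2\bigr)^n\le e^{na^2}\le e^{c_1m/2}.
\]
By the Cauchy--Schwarz inequality,
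\[
\bP_1(W>c_0)\le\bigl(\bE_0[\Lambda^2]\;\bP_0(W>c_0)\bigr)^{1/2}\le e^{-c_1m/4}.
\]
The left side is an average over $\omega$, so the same bound holds under $\rho_\omega$ for at least one $\omega$. For this $\omega$, \eqref{eq:low} gives $\cE(\hat f)\ge ac_0/2\ge c\,\varepsilon_n$ with probability at least $1-e^{-c_1m/4}\ge1-\exp(-c\,n^{1/(s\beta+1)})$.
\end{proof}

\end{document}
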